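# Selective Decontamination: The Optimal Error of Dataset Distillation under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Distilling a dataset with corrupted labels requires estimating the class prototypes that the true labels would have produced. Existing methods either clean the labels, which leaves a bias, or invert the noise, which adds variance of order $1/n$. We determine the best accuracy achievable by any method, up to logarithmic factors in error and sample size, for every dominated family of data distributions. The noise matrix is assumed known, invertible and positive. The answer is the smallest value of
$$\text{error rate}+\sqrt{\text{abstention rate}/n}$$
attainable by a learned classifier that may abstain. It is achieved by relabeling the examples on which the classifier commits and inverting the noise on the rest. The main result is the converse: any estimator that recovers the prototypes for all bounded features implies the existence of such a classifier, even if the estimator is nonlinear and never predicts a label. For Gaussian halfspaces in dimension $d$, the optimal error is $\tilde\Theta(\sqrt d/n)$, whereas inversion incurs $\Omega(1/\sqrt n)$ and every relabeling method incurs $\Omega(d/n)$.

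## 1 Introduction

Dataset distillation (Wang et al., 2018) replaces a training set by a few synthetic examples. Matching-based methods (Zhao et al., 2021; Zhao & Bilen, 2023) access the labels through class-wise averages of features or gradients. When the labels are noisy, these *prototypes* must be estimated before they can be matched.

One approach first cleans the labels with a trained model (Han et al., 2018; Li et al., 2020). DeDD (Anonymous, 2027) argues that this transfers the model's mistakes to the distilled set. It instead inverts the noise, in the tradition of unbiased loss correction (Natarajan et al., 2013; Patrini et al., 2017), and obtains unbiased prototypes with error $O(n^{-1/2})$. This error has the same order as the sampling error, so the cost of the noise persists however easy the classes are to separate.

This leaves open how accurately the clean prototypes can be recovered, and whether the best method has to clean labels. An average can be much easier to estimate than its terms, so a sophisticated estimator might conceivably beat inversion without learning to label anything reliably. General bounds for corrupted data (van Rooyen & Williamson, 2015) do not settle this. Sharp rates for linear functionals are known for convex parameter sets, certain unions of them, and particular sparse or boundary models (Donoho & Liu, 1991; Cai & Low, 2004; Collier et al., 2017; Reiß & Selk, 2017). The labelings allowed by a classification model need have none of these structures.

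We answer both questions without assuming such structure. Our contributions are:

- *Selective decontamination*: We give an estimator that charges linearly for wrong predictions and only by a square root for abstentions (Theorem 1). Cleaning and inversion are its extreme cases.
- *A converse for every model*: We prove that no estimator does better, up to logarithmic factors in error and sample size (Theorem 2). This also determines the optimal error of distillation for ridge probes (Corollary 1).
- *Separations*: We exhibit one model in which both existing approaches lose a polynomial factor, and another in which inversion is optimal although almost all labels can be learned (Corollary 2).

## 2 Preliminaries

This section defines the estimation problem and the classification problem that will characterize it.

### 2.1 Prototype Recovery under Label Noise

A *model* $\mathcal P$ is any family of distributions on $\mathcal X\times[K]$, $K\ge2$, whose input marginals are dominated by one $\sigma$-finite measure. This holds whenever $\mathcal X$ is countable or the inputs have densities.

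The clean dataset $\mathcal R=((x_i,y_i))_{i\le n}$ is an i.i.d. sample from some $P\in\mathcal P$. Labels are corrupted independently, with $\Pr(\tilde y_i=b\mid\mathcal R)=T_{y_i b}$. The matrix $T$ is known and invertible, and its entries are at least $\omega>0$. Write $\Gamma_b$ for row $b$ of $T^{-1}$, and $\gamma=\max_b\|\Gamma_b\|_2$. Throughout, $c,C>0$ depend only on $T$ and may change between occurrences.

For features $\psi=(\psi_1,\dots,\psi_n)$ in the unit ball of any $\mathbb R^m$, the clean prototype matrix is
$$M=\frac1n\sum_{i=1}^n\psi_i e_{y_i}^\top .$$
Its columns are the class means multiplied by the class frequencies.

**Definition 1 (Decontamination Risk).** An estimator is any measurable function $\hat M(x,\tilde y,\psi)$. Its risk $\mathfrak r(\hat M)$ is given by
$$\mathfrak r(\hat M)^2=\sup_{P\in\mathcal P}\ \mathbb E_{\mathcal R}\ \sup_\psi\ \mathbb E_{\tilde y}\|\hat M-M\|_{\rm F}^2 .$$
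The minimax risk is $\mathfrak r_n=\inf_{\hat M}\mathfrak r(\hat M)$.

The features may depend on the clean dataset, but not on the noise. The guarantee therefore covers random encoders and the features of a network trained on $\mathcal R$. Randomized estimators do not help, by Jensen's inequality. If $\mathfrak r_n=o(n^{-1/2})$, label noise is negligible on the scale of the sampling error.

### 2.2 Selective Classification

A selective classifier (Chow, 1970) is a map $g:\mathcal X\to[K]\cup\{\bot\}$, where $\bot$ denotes abstention. Against clean labels, set
$$\operatorname{err}(g)=P\big(g(X)\notin\{Y,\bot\}\big),\qquad \operatorname{abs}(g)=P\big(g(X)=\bot\big).$$

**Definition 2 (Selective Complexity).** Let
$$\Phi_n^2=\inf\ \sup_{P\in\mathcal P}\ \mathbb E\left[\operatorname{err}(g)^2+\frac{\operatorname{abs}(g)}n\right],$$
where the infimum is over learners that produce $g$ from $n$ noisy examples.

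The sequence $\Phi_n$ is nonincreasing. Always abstaining shows that $\Phi_n\le n^{-1/2}$.

## 3 Methodology

We first separate the cost of mistakes from the cost of abstentions. We then define the estimator and state its optimality. All proofs are in Appendix A.

### 3.1 Error Decomposition

Given $g$, assign to example $i$ the label vector
$$w_i=\begin{cases}e_{g(x_i)},&g(x_i)\ne\bot,\\ \Gamma_{\tilde y_i},&g(x_i)=\bot.\end{cases}\tag{1}$$

**Lemma 1 (Error Decomposition).** *Fix $\mathcal R$, $\psi$, $g$ and $F\subseteq[n]$. If $g$ makes $b$ mistakes and abstains $a$ times on $F$, then*
$$\mathbb E_{\tilde y}\Big\|\sum_{i\in F}\psi_i(w_i-e_{y_i})^\top\Big\|_{\rm F}^2\le2b^2+\gamma^2a .$$

### 3.2 Selective Decontamination

Split the data into two folds whose sizes differ by at most one. For each fold, train $g$ on $\lfloor n/2\rfloor$ examples from the other fold and compute the vectors (1). Return
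$$\hat M=\frac1n\sum_{i=1}^n\psi_iw_i^\top.\tag{2}$$
If $g$ never abstains, this is relabeling. If it always abstains, this is noise inversion, of which the DeDD target is a normalized one-vs-rest form.

### 3.3 Theoretical Analysis

**Theorem 1 (Achievability).** *For every model and $n\ge2$, estimator (2) with a suitable learner has risk at most $C(\Phi_{\lfloor n/2\rfloor}+1/n)$.*

**Theorem 2 (Converse).** *For every model and $n\ge3$,*
$$\Phi_{\lceil Cn\log^4n\rceil}\le C\log^4n\,\Big(\mathfrak r_n+\frac1n\Big).$$

*Remark 1.* The constants do not depend on the model or on the input and feature dimensions. In particular, for every $\alpha\in[1/2,1]$,
$$\mathfrak r_n=\tilde O(n^{-\alpha})\iff\Phi_n=\tilde O(n^{-\alpha}).$$
Up to logarithms, accuracy $n^{-\alpha}$ is possible exactly when one can learn to classify with error $n^{-\alpha}$ while abstaining on a fraction $n^{1-2\alpha}$ of inputs. Any polynomial improvement over inversion thus requires that almost all labels be predictable, with error polynomially below $n^{-1/2}$.

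These bounds transfer to distillation for the learner analyzed by DeDD. For a set $\mathcal S$ of feature–label pairs $(s,t)$, let $W^{\mathcal S}$ minimize the average of $\|W^\top s-t\|_2^2$ plus $\lambda\|W\|_{\rm F}^2$, where $\lambda>0$. Let $W^{\mathcal R}$ be the solution for the pairs $(\psi_i,e_{y_i})$. Define $\mathfrak d_n$ as in Definition 1, with error $W^{\mathcal S}-W^{\mathcal R}$ and infimum over all methods of constructing $\mathcal S$ from $(x,\tilde y,\psi)$.

**Corollary 1 (Optimal Distillation Error).** *We have*
$$\frac{\mathfrak r_n}{1+\lambda}\le\mathfrak d_n\le\frac{\mathfrak r_n}{\lambda}.$$
*The lower bound holds for distilled sets of any size. The upper bound needs at most $K$ synthetic feature vectors with real-valued labels.*

*Remark 2.* The difficulty in Theorem 2 is to remove *confident* mistakes. Put $r\approx n\mathfrak r_n$. An orthogonality argument gives a classifier with $O(r^2)$ mistakes per $n$ examples. We must confine all but $\tilde O(r)$ of them to a recognizable region containing $\tilde O(r^2)$ examples.

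To do so, we correlate the features slightly with a subset of the mistakes. An accurate estimator must detect this correlation, and a second-moment bound shows that it can do so only if the subset overlaps a region from a short list. Repeating the argument covers most mistakes by such regions. A Bayesian learner then finds these regions in noisy data.

### 3.4 Practical Implementations

The vectors $w_i$ do not depend on the features, so they are computed once and reused for every encoder.

The upper bound also tolerates an inexact noise model. Suppose the vectors used on abstained examples are bounded, independent given $\mathcal R$ and the other fold, and have bias at most $\Delta$. The proof of Lemma 1 then replaces $2b^2$ by $(\sqrt2\,b+\Delta a)^2$. Thus the bias from estimating $T$, or from instance-dependent noise, is multiplied by the abstention rate.

## 4 Examples

**Corollary 2 (Separations).** *Let $K=2$, let labels be flipped with a fixed probability in $(0,1/2)$, and let $2\le d\le n$, $n\ge3$.*

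*(a) Suppose $X\sim\mathcal N(0,I_d)$ and the clean label is given by an unknown homogeneous halfspace. Then*
$$c\,\frac{\sqrt d}n\le\mathfrak r_n\le C\,\frac{\sqrt d\,\log^{3/4}n}n .$$
*Noise inversion has risk at least $c/\sqrt n$. Every estimator of the form (2) whose $w_i$ are probability vectors computed from $(x,\tilde y)$ has risk at least $cd/n$.*

*(b) Suppose $X$ has an arbitrary distribution on $\mathbb N$ and the clean label is $2$ on an unknown set of at most $d$ points and $1$ elsewhere. Then $\mathfrak r_n+1/n$ equals $\min\{d/n,n^{-1/2}\}$ up to logarithmic factors.*

Table 1: Risks at $d=\sqrt n$ in part (a), ignoring logarithms.

| Method | Risk |
|---|---|
| Noise inversion | $n^{-1/2}$ |
| Any hard or probabilistic relabeling | at least $n^{-1/2}$ |
| Selective decontamination | $n^{-3/4}$, which is optimal |

For $d=n^\alpha$ with $1/2<\alpha<1$, both models can be learned with vanishing error. Label noise is negligible in (a), yet inversion is essentially optimal in (b). In (a) the mistakes lie near a recognizable boundary, while in (b) they can be anywhere.

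## 5 Conclusion

Recovering clean prototypes is statistically equivalent, up to logarithmic factors, to learning a classifier that may abstain. An optimal method cleans the labels it can predict reliably and inverts the noise on the others.

The converse concerns worst-case bounded features, and a particular encoder may be easier. It assumes a known noise matrix with positive entries and does not give a computationally efficient learner. We have not optimized the logarithmic factors.

## A Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The committed examples contribute a deterministic matrix of norm at most $\sqrt2\,b$. Since $TT^{-1}=I$, we have $\mathbb E[\Gamma_{\tilde y_i}\mid y_i]=e_{y_i}$. The abstained examples therefore contribute independent centered matrices, each with second moment at most $\gamma^2$. ∎

*Proof of Theorem 1.* Apply Lemma 1 to one fold, conditionally on $\mathcal R$ and on the classifier trained on the other fold. The resulting bound does not depend on $\psi$.

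Given that classifier alone, $a$ and $b$ are binomial. Hence $\mathbb Ea\le n\,\mathbb E\operatorname{abs}(g)$ and
$$\mathbb Eb^2\le\mathbb E\big[n^2\operatorname{err}(g)^2+n\operatorname{err}(g)\big]\le2n^2\,\mathbb E\operatorname{err}(g)^2+1 .$$
Combine the folds by the triangle inequality, divide by $n^2$, and choose a learner within $n^{-2}$ of the infimum defining $\Phi^2_{\lfloor n/2\rfloor}$. ∎

### A.2 From an Estimator to Regions That Cover Mistakes

Sections A.2–A.4 prove Theorem 2. By enlarging $C$, we may assume that $n$ exceeds any fixed constant depending on $T$. Put $L=\log n$.

Fix an estimator with finite risk $\mathfrak r$, and set $r=1+\sqrt K\,n\mathfrak r$. If $r>\sqrt n$, always abstaining gives the required bound. We therefore assume $1\le r\le\sqrt n$.

For a clean dataset $(x,y)$, define
$$r(x,y)^2=Kn^2\max_\psi\mathbb E_{\tilde y}\|\hat M-M\|_{\rm F}^2,$$
where each $\psi_i$ ranges over $\{0,\pm e_1,\dots,\pm e_K\}$. Under every $P\in\mathcal P$ we have $\mathbb E\,r(x,y)^2\le r^2$.

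For $h\in[K]^n$ and $\sigma\in\{-1,0,1\}^n$, use the features $\psi_i=\sigma_ie_{h_i}$ and put $\hat Z=\sum_i\sigma_i-n\operatorname{tr}\hat M$. The trace of a $K\times K$ matrix is bounded in absolute value by $\sqrt K$ times its Frobenius norm, so
$$\mathbb E_{\tilde y}\Big(\hat Z-\sum_i\sigma_i\mathbf 1\{y_i\ne h_i\}\Big)^2\le r(x,y)^2.\tag{3}$$

**Lemma 2 (A First Classifier).** *From $n-1$ noisy examples one can learn $h:\mathcal X\to[K]$ such that, for every $P\in\mathcal P$,*
$$\mathbb E\operatorname{err}(h)\le\frac{2n\mathfrak r^2}\omega\le\frac{r^2}{\omega n}.$$

*Proof.* Use the features $\psi_i=\sigma_ie_1$ with independent uniform signs. The first row of $nM$ is $\sum_i\sigma_ie_{y_i}$. Let $\hat m$ be the first row of $n\hat M$, and put $w_i=\mathbb E_\sigma[\sigma_i\hat m]$. Bessel's inequality gives
$$\mathbb E\sum_i\|w_i-e_{y_i}\|_2^2\le n^2\mathfrak r^2 .$$
Predict $y_i$ by a largest coordinate of $w_i$. A mistake forces $\|w_i-e_{y_i}\|_2^2\ge1/2$, so the expected fraction of mistakes is at most $2n\mathfrak r^2$.

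To classify a new input, insert it among the $n-1$ examples at a position chosen once uniformly at random, with observed label $1$. Whatever its clean label, the noise would have produced this observation with probability at least $\omega$. The error probability therefore grows by a factor of at most $1/\omega$. ∎

Given $J\ge1$, a nonempty $B\subseteq[n]$ and an integer $s\ge1$, say that $(B,s)$ *captures* $u\subseteq[n]$ if
$$|B\cap u|^2\ge Js|B| .$$

**Lemma 3 (Overlap Bound).** *Let $\nu$ be a measure of mass at most one on subsets of $[n]$. Suppose that, for every $(B,s)$, the sets it captures have mass at most $e^{-s}$. If $\delta^2\le1/(8JL^2)$, then*
$$\iint(1+\delta^2)^{|u\cap u'|}\,d\nu(u)\,d\nu(u')\le2 .$$

*Proof.* For each nonempty $B$, the variable $|B\cap u|^2/(J|B|)$ exceeds $z\ge0$ on a set of mass at most $e^{1-z}$. Its integral over an event $\mathcal E$ of mass $q>0$ is therefore at most
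$$\int_0^\infty\min\{q,e^{1-z}\}\,dz=q\big(2+\log(1/q)\big).$$
Put $f(q)=q^2(2+\log(1/q))$ and $f(0)=0$. This function increases on $[0,1]$. With $v_i=\nu(\mathcal E\cap\{u\ni i\})$, Cauchy–Schwarz gives
$$\Big(\sum_{i\in B}v_i\Big)^2\le J|B|f(q).$$
Taking $B$ to index the $l$ largest coordinates shows that the $l$-th largest has square at most $Jf(q)/l$. Hence
$$\|v\|_2^2\le J(1+L)f(q).\tag{4}$$

Now put $q_S=\nu(u\supseteq S)$ and $a_j=\sum_{|S|=j}q_S^2$. For $|S|=j$, considering separately $q_S\le n^{-j}$ and $q_S>n^{-j}$ gives
$$f(q_S)\le(q_S^2+n^{-2j})(2+jL).$$
Apply (4) to the events $\{u\supseteq S\}$ and sum over the at most $n^j$ sets $S$ of size $j$:
$$(j+1)a_{j+1}\le J(1+L)(2+jL)(a_j+1)\le2JL^2(j+1)(a_j+1).$$
Since $a_0\le1$, induction gives $a_j\le(4JL^2)^j$. The double integral equals $\sum_j\delta^{2j}a_j$, which is at most $2$. ∎

The next lemma produces lists of regions from the observed data. They cover most mistakes, and the mistakes are dense in the regions used. Set $\beta=8(1+\gamma)\sqrt L$.

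**Lemma 4 (Covering the Mistakes).** *Fix inputs $x$, predictions $h\in[K]^n$, a set $A\subseteq[n]$ and $\theta>0$. For $y\in[K]^n$, put*
$$D(y)=\{i\in A:y_i\ne h_i\},\qquad \rho(y)=\Big\lceil\sqrt{1+r(x,y)^2+|D(y)|}\Big\rceil .$$
*There are lists $\mathcal B_s(\tilde y)$, $s\ge1$, each containing at most $n^3e^s$ subsets of $[n]$ and not depending on $y$. There are also weights $z_i(y,\tilde y)\in[0,n^2]$, vanishing outside $D(y)$, such that the following hold for every $y$.*

*(a) We have $\mathbb E_{\tilde y}z_i\le2$ for all $i$, and*
$$\sum_i\mathbb E_{\tilde y}z_i\ge|D(y)|-CL^2\big(\rho(y)+\theta\rho(y)^2\big).$$

*(b) For every $\tilde y$, if $H\subseteq[n]$ satisfies*
$$|B\cap H|\le\theta|B|+\beta\sqrt{s|B|}\quad\text{for all }s\ge1,\ B\in\mathcal B_s(\tilde y),\tag{5}$$
*then $\sum_{i\in H}z_i\le\frac18\sum_iz_i$.*

*Proof.* If $\rho(y)>n$, take $z=0$. Otherwise, treat each integer value $\rho\le n$ separately, with
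$$\sqrt J=8(\beta+60\theta\rho L),\qquad\delta=\frac1{L\sqrt{8J}},\qquad k=\Big\lceil\frac{20\rho}\delta\Big\rceil .$$
Then
$$k\le60\rho L\sqrt J\le CL^2(\rho+\theta\rho^2).\tag{6}$$

*Step 1 (One family of lists).* Take any distribution on pairs $(y,u)$ with $\rho(y)=\rho$, $u\subseteq D(y)$ and $|u|=k$. Generate $\tilde y$ from $y$ by the noise. We construct lists of sizes at most $e^s$, depending only on $\tilde y$, that capture $u$ with probability at least $1/2$.

For each $\tilde y$, start with the conditional law of $u$. While some $(B,s)$ captures remaining mass greater than $e^{-s}$, put $B$ in list $s$ and delete the captured sets. List $s$ receives at most $e^s$ entries. The remaining measure $\nu_{\tilde y}$ satisfies the hypothesis of Lemma 3.

Put $\sigma_i=0$ outside $A$. On $A$, draw signs that are independent of one another and of $\tilde y$ given $(y,u)$. Under the *null* law they have mean zero. Under the *planted* law they have mean $\delta\mathbf 1\{i\in u\}$.

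Given $(y,u)$, the sum $\sum_{i\in D(y)}\sigma_i$ has variance at most $|D(y)|$. Its mean is $0$ under the null law and $\delta k\ge20\rho$ under the planted law. By (3), $\hat Z$ is within mean squared distance $2\rho^2$ of the respective mean. Thus the event $\mathcal E=\{\hat Z\ge\delta k/2\}$, which depends only on $(\tilde y,\sigma)$, has null probability at most $1/50$ and planted probability at least $49/50$.

Define
$$\Lambda(\tilde y,\sigma)=\int\prod_{i\in u}(1+\delta\sigma_i)\,d\nu_{\tilde y}(u).$$
Given $\tilde y$, the null second moment of $\Lambda$ is the double integral in Lemma 3, and so is at most $2$. Therefore
$$\Pr_{\rm planted}(\mathcal E,\ u\text{ is not captured})=\mathbb E_{\rm null}[\mathbf 1_{\mathcal E}\Lambda]\le\sqrt{2/50}=\frac15 .$$
The probability that $u$ is not captured is at most $1/5+1/50<1/2$.

*Step 2 (Repetition).* Start with $z=0$. Call $y$ *active* if $\rho(y)=\rho$ and at least $k$ indices in $D(y)$ have $\mathbb E_{\tilde y}z_i<1$. For each active $y$, let $u(y)$ consist of $k$ such indices.

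Apply Step 1 to the pairs $(y,u(y))$, giving each active $y$ probability proportional to the mass $\exp(-\sum_i\mathbb E_{\tilde y}z_i)$. Whenever a listed pair $(B,s)$ captures $u(y)$, choose one such pair and add $1$ to $z_i(y,\tilde y)$ for every $i\in V=B\cap u(y)$. Repeat while an active labeling exists.

If $q(y)$ is the capture probability in a round, the mass of $y$ is multiplied by at most $e^{-q(y)}\le1-q(y)/2$. The total active mass is thus multiplied by at most $3/4$ in each round. It starts at no more than $K^n$.

Only coordinates with mean below $1$ are increased, so all means remain at most $2$ and every mass is at least $e^{-2n}$. The process therefore stops after $O(n)\le n^2$ rounds. At termination, fewer than $k$ indices of $D(y)$ have mean below $1$. Together with (6), this proves (a).

Let $\mathcal B_s(\tilde y)$ be the union of the lists over all rounds and all $\rho\le n$. It has at most $n^3e^s$ entries.

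*Step 3 (Density).* Each increment has $V\subseteq B$, $|V|\le k$ and $Js|B|\le|V|^2$. If (5) holds, then (6) gives
$$|V\cap H|\le\Big(\frac{\theta k}J+\frac\beta{\sqrt J}\Big)|V|\le\frac{60\theta\rho L+\beta}{\sqrt J}\,|V|=\frac{|V|}8 .$$
Summing over the increments proves (b). ∎

For fixed $\theta$, the construction depends only on the finite data $h$, $A$ and $(\min\{\rho(y),n+1\})_y$. Breaking ties lexicographically therefore makes it measurable.

### A.3 Finding the Regions in Noisy Data

A weight $z_i$ might obtain its entire mean from rare outcomes of the noise. Averaging over subsamples prevents this. Set $\ell=\lceil L/\omega\rceil$. A *transversal* of an array chooses one entry from each column.

**Lemma 5 (Averaging).** *Arrange independent finite-valued random variables, with all atom probabilities at least $\omega$, in columns of length $\ell$. For each transversal $I$, let $G_I\in[0,n^2]$ be a function of its entries with $\mathbb EG_I\le2/\omega$. Then*
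$$\mathbb E\big(\operatorname{avg}_IG_I\big)^2\le C_1:=(2e^2/\omega)^2 .$$

*Proof.* Write $G_I=\sum_{S\subseteq I}G_I^{=S}$ for the orthogonal Efron–Stein decomposition, and let $\mathsf N_\varrho G_I=\sum_S\varrho^{|S|}G_I^{=S}$. A uniform transversal contains $S$ with probability at most $\ell^{-|S|}$. Orthogonality and Cauchy–Schwarz give
$$\|\operatorname{avg}_IG_I\|_2^2\le\operatorname{avg}_I\sum_{S\subseteq I}\ell^{-|S|}\|G_I^{=S}\|_2^2=\operatorname{avg}_I\|\mathsf N_{\ell^{-1/2}}G_I\|_2^2 .$$

The general hypercontractivity theorem (O'Donnell, 2014, Chapter 10) states that, on such a product space,
$$\|\mathsf N_\varrho G\|_2\le\|G\|_{q/(q-1)}\quad\text{if }q>2\text{ and }0\le\varrho\le(q-1)^{-1/2}\omega^{1/2-1/q}.$$
It applies with $q=1+L$ and $\varrho=\ell^{-1/2}$. Finally, $\mathbb EG_I^{1+1/L}\le n^{2/L}\,\mathbb EG_I\le2e^2/\omega$, so $\|G_I\|_{1+1/L}\le2e^2/\omega$. ∎

Fix a finitely supported prior on $\mathcal P$. Draw $P$ from it and learn $h$ by Lemma 2. A *single example* is a fresh pair $(x,\tilde y)$. A *double example* $(x,\tilde y,\tilde y')$ carries two independently corrupted copies of its clean label. Double examples are used only in the analysis.

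Let $\mathcal F_{t,j}$ be generated by the data and randomness defining $h$, together with $t$ single and $j$ double examples. For a fresh $(X,Y)\sim P$, put
$$\xi=\mathbf 1\{Y\ne h(X)\},\qquad p_{t,j}(X)=\Pr(\xi=1\mid\mathcal F_{t,j},X).$$
Define
$$\tau=1/r,\qquad\varphi(p)=\tau\log(1+p/\tau),\qquad U(t,j)=\mathbb E\,\varphi(p_{t,j}(X)).$$
Since $n^{-1/2}\le\tau\le1$, for $p\in[0,1]$ we have
$$(\log2)\min\{p,\tau\}\le\varphi(p)\le L\min\{p,\tau\}.\tag{7}$$

If additional information changes a conditional probability from $p$ to $p'$, the martingale property gives
$$\mathbb E[\varphi(p)-\varphi(p')]=\tau\,\mathbb E\,\Psi\Big(\frac{p'+\tau}{p+\tau}\Big),\qquad\Psi(v)=v-1-\log v\ge0.\tag{8}$$
In particular, $U$ is nonincreasing in both arguments.

**Lemma 6 (Progress).** *Let $N=n\ell$. For every $t$,*
$$U(t,0)-U(t,N)\ge\frac cL\,U(t,0)-\frac{CL^3r}n .$$

*Proof.* Arrange $N$ fresh double examples in $n$ columns of length $\ell$. Write $p=p_{t,0}$ and $\xi_i=\mathbf 1\{y_i\ne h(x_i)\}$. Set
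$$\mathcal G_i=\sigma\big(\mathcal F_{t,0},\,x_1,\dots,x_N,\,\tilde y_1,\dots,\tilde y_N,\,\tilde y'_1,\dots,\tilde y'_{i-1}\big),\qquad q_i=\Pr(\xi_i=1\mid\mathcal G_i).$$

Fix $\theta>0$ and an interval, and let $\mathcal A$ be the set of inputs at which $p$ lies in that interval. Define
$$D=\{i:x_i\in\mathcal A,\ \xi_i=1\},\qquad H=\{i\in D:q_i\le\theta\},\qquad\kappa=n\Pr(\xi=1,X\in\mathcal A).$$
Thus $H$ consists of the mistakes that still look unlikely. We have $\mathbb E|D|=\ell\kappa$, and $\kappa\le r^2/\omega$ by Lemma 2.

*Step 1 (Calibration).* Fix a transversal $I$. Apply Lemma 4 to its inputs, the predictions $h(x_i)$ and the set $\{i\in I:x_i\in\mathcal A\}$. Evaluate the resulting lists and weights $z_i^I$ at the first noisy labels. The lists are then $\mathcal G_1$-measurable.

Put $v_i=1-(T^{-1})_{\tilde y'_i,h(x_i)}$ and $\chi_i=\mathbf 1\{x_i\in\mathcal A,\ q_i\le\theta\}$. For every listed $B$,
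$$|B\cap H|\le\theta|B|+\sum_{i\in B}\chi_i(\xi_i-v_i)+\sum_{i\in B}\chi_i(v_i-q_i).$$
The $i$-th term of the first sum is centered given $\mathcal G_i$ and all clean labels. The $i$-th term of the second is centered given $\mathcal G_i$. Each sum is thus a martingale in its own filtration, with increments bounded by $1+\gamma$.

By Azuma's inequality, conditionally on $\mathcal G_1$, each sum exceeds $\frac\beta2\sqrt{s|B|}$ with probability at most $n^{-8s}$. Hence (5) fails for $H\cap I$ with probability at most
$$2\sum_{s\ge1}n^3e^sn^{-8s}\le n^{-3}.$$
Since $\sum_iz_i^I\le n^3$ and $\mathbb E\sum_iz_i^I\le2\kappa$, Lemma 4(b) gives
$$\mathbb E\sum_{i\in H\cap I}z_i^I\le\kappa/4+1 .$$

Given $P$, the transversal is an i.i.d. sample, so $\mathbb E\rho^2\le4(1+r^2+\kappa)\le Cr^2$. Lemma 4(a) now yields
$$\mathbb E\sum_{i\in(D\setminus H)\cap I}z_i^I\ge\frac{3\kappa}4-CL^2(r+\theta r^2).\tag{9}$$

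*Step 2 (From weights to counts).* Let $\bar z_i$ be the average of $z_i^I$ over transversals containing $i$. Condition on $\mathcal F_{t,0}$, the clean batch and $\tilde y_i$. Each value of $\tilde y_i$ has probability at least $\omega$, so each $z_i^I$ has conditional mean at most $2/\omega$. Lemma 5, applied to the other columns, bounds the conditional second moment of $\bar z_i$ by $C_1$.

Using $z\le z^2/(4C_1)+C_1$, we obtain
$$\mathbb E\sum_{i\in D\setminus H}\bar z_i\le\frac{\ell\kappa}4+C_1\,\mathbb E|D\setminus H| .$$
The left side equals $\ell$ times the average over $I$ of the left side of (9). Consequently,
$$\frac1N\sum_{i=1}^N\Pr(\xi_i=1,\ x_i\in\mathcal A,\ q_i>\theta)\ge c\Pr(\xi=1,X\in\mathcal A)-\frac{CL^2(r+\theta r^2)}n.\tag{10}$$

*Step 3 (Decrease of the potential).* Let $q_i^\circ$ be defined like $q_i$, but without conditioning on $\tilde y_i$. Bayes' rule gives $q_i^\circ\ge\omega q_i$. Besides $\mathcal F_{t,0}$ and $x_i$, the probability $q_i^\circ$ uses only information from the other $N-1$ double examples. Hence $\mathbb E\varphi(q_i^\circ)\ge U(t,N)$.

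For $0\le j\le\lceil\log_2r\rceil$, put $a_j=2^j\tau$ and $\theta_j=16a_j/\omega$. Partition the inputs into
$$\mathcal A_0=\{p\le\tau\},\qquad\mathcal A_j=\{a_j/2<p\le a_j\}\quad(j\ge1).$$
On the event $\{x_i\in\mathcal A_j,\ q_i>\theta_j\}$,
$$\frac{q_i^\circ+\tau}{p(x_i)+\tau}\ge\frac{\omega q_i}{2a_j}\ge8 .$$
These events are $\mathcal G_i$-measurable and disjoint in $j$. Since $\Psi(v)\ge v/2$ for $v\ge8$, identity (8) gives, for each $i$,
$$U(t,0)-U(t,N)\ge\sum_j\frac{\omega\tau}{4a_j}\Pr(\xi_i=1,\ x_i\in\mathcal A_j,\ q_i>\theta_j).$$

Average over $i$ and apply (10) for each $j$. By (7), the main terms satisfy
$$\sum_j\frac\tau{a_j}\Pr(\xi=1,X\in\mathcal A_j)\ge\frac12\mathbb E\min\{p(X),\tau\}\ge\frac{U(t,0)}{2L}.$$
There are $O(L)$ levels and $\tau r^2=r$, so the remainder terms satisfy $\sum_j(\tau/a_j)(r+\theta_jr^2)\le CLr$. ∎

It remains to eliminate the second label.

**Lemma 7 (One Label Suffices).** *For all $t,j$,*
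$$U(t,j)-U(t,j+1)\le C\big[U(t,j)-U(t+1,j)\big].$$

*Proof.* In both cases, first reveal the input $x'$ of the additional example. This causes the same nonnegative decrease.

Now condition on $\mathcal F_{t,j}$, $X$ and $x'$. Let $p=\Pr(\xi=1)$, and define $b\in\mathbb R^K$ by $b_a=\operatorname{Cov}(\xi,\mathbf 1\{y'=a\})$, where $y'$ is the new clean label. The remaining observation $O$ is generated from $y'$ by a stochastic matrix $Q$ with entries at least $\omega^2$. Its posterior $p_o=\Pr(\xi=1\mid O=o)$ satisfies
$$p_o-p=\frac{(b^\top Q)_o}{\Pr(O=o)},\qquad\omega^2\le\frac{p_o+\tau}{p+\tau}\le\omega^{-2}.$$
On this interval, $\Psi(v)$ is within constant factors of $(v-1)^2$. Also, $\Pr(O=o)\in[\omega^2,1]$. By (8), the conditional decrease is therefore within constant factors of
$$\frac{\tau\|b^\top Q\|_2^2}{(p+\tau)^2}.$$
For two labels, $\|b^\top Q\|_2\le C\|b\|_2$. For one label, $Q=T$ is invertible, so $\|b^\top Q\|_2\ge c\|b\|_2$. Taking expectations proves the claim. ∎

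### A.4 Proof of Theorem 2

*Step 1 (A learner for each prior).* For integers $t_0\ge0$ and $n_1\ge1$, Lemma 7 and telescoping give
$$\sum_{t=t_0}^{t_0+n_1-1}\big[U(t,0)-U(t,N)\big]\le C\sum_{j=0}^{N-1}\big[U(t_0,j)-U(t_0+n_1,j)\big]\le CN\,U(t_0,0).$$
By Lemma 6 and monotonicity, every summand on the left is at least $(c/L)U(t_0+n_1,0)-CL^3r/n$. Taking $n_1=\lceil C'NL\rceil$ with $C'$ sufficiently large yields
$$U(t_0+n_1,0)\le\tfrac12U(t_0,0)+CL^4r/n .$$

Since $U(0,0)\le1$, after $\lceil\log_2n\rceil$ repetitions we reach $t=O(nL^3)$ with $U(t,0)\le CL^4r/n$. Predict $h(x)$ when $p_{t,0}(x)\le\tau$, and abstain otherwise. By (7), this learner has prior-averaged cost
$$\mathbb E[\operatorname{err}+\tau\operatorname{abs}]=\mathbb E\min\{p_{t,0}(X),\tau\}\le\epsilon:=CL^4r/n.\tag{11}$$
It uses only single examples. Their number $N_1=O(nL^3)$ and the bound $\epsilon$ do not depend on the prior.

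*Step 2 (Removing the prior).* Represent a randomized learner by a measurable map from a training sample and a test input to the probability simplex on $[K]\cup\{\bot\}$. By domination, these maps form a convex, weak-* compact subset of an $L^\infty$ space. For each $P$, the cost in (11) is affine and weak-* continuous.

For every finite subset of $\mathcal P$, the minimax theorem and (11) give a learner with cost at most $\epsilon$ on that subset. The finite intersection property then gives one learner with cost at most $\epsilon$ on all of $\mathcal P$.

*Step 3 (Amplification).* Train $\lceil CL\rceil$ independent copies of this learner. Call a copy *good* if its cost, conditional on its training data, is at most $10\epsilon$. By the inequalities of Markov and Hoeffding, at least three quarters of the copies are good with probability at least $1-n^{-2}$.

Average the copies' output distributions. Let $g$ predict a class if its average probability exceeds $1/2$, and abstain otherwise. Suppose that three quarters of the copies are good.

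- Where $g$ errs, good copies contribute at least $1/4$ to the average probability of a wrong label. Hence $\operatorname{err}(g)\le40\epsilon$.
- Where $g$ abstains, good copies contribute at least $1/4$ to the average probability of erring or abstaining. Hence $\operatorname{abs}(g)\le40\epsilon/\tau$.

For $N_2=\lceil CnL^4\rceil$, it follows that
$$\Phi_{N_2}^2\le1600\epsilon^2+\frac{40\epsilon r}n+\frac2{n^2}\le\frac{CL^8r^2}{n^2}.$$
Substitute $r=1+\sqrt K\,n\mathfrak r$ and take the infimum over estimators. ∎

### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* The matrix $\Sigma=n^{-1}\sum_i\psi_i\psi_i^\top$ is observed and satisfies $0\preceq\Sigma\preceq I$. Moreover, $W^{\mathcal R}=(\Sigma+\lambda I)^{-1}M$. Any distilled set therefore yields an estimator $\hat M=(\Sigma+\lambda I)W^{\mathcal S}$ with error at most $(1+\lambda)\|W^{\mathcal S}-W^{\mathcal R}\|_{\rm F}$. This proves the lower bound.

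Conversely, $\hat W=(\Sigma+\lambda I)^{-1}\hat M$ has error at most $\|\hat M-M\|_{\rm F}/\lambda$. Choose orthonormal vectors $s_1,\dots,s_k$, with $1\le k\le K$, whose span contains the columns of $\hat W$. Give $s_j$ the label $(1+k\lambda)\hat W^\top s_j$. The normal equations show that the ridge solution on these pairs is $\hat W$. ∎

*Proof of Corollary 2.* We use two known facts.

1. For a VC class of dimension $d$ containing the clean classifier, and a fixed flip rate below $1/2$, empirical risk minimization has clean error at most $Cd\log n/n$ with probability at least $1-n^{-2}$ (Massart & Nédélec, 2006).
2. For $2\le d\le n$, learning homogeneous halfspaces under the uniform distribution on the sphere has worst-case expected error at least $cd/n$, even with clean labels (Long, 1995). This also applies to Gaussian inputs, whose radius is independent of their direction and label.

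*(a)* Let $w$ and $\hat w$ be the true and learned unit normals. Their angle is $\pi$ times the classification error. By fact 1, $\|\hat w-w\|_2\le\zeta:=Cd\log n/n$ with probability at least $1-n^{-2}$.

Abstain when $|\langle\hat w,x\rangle|\le2\zeta\sqrt{\log n}$. The abstention rate is at most $C\zeta\sqrt{\log n}$. On the preceding event, a mistake requires $|\langle\hat w-w,X\rangle|>2\zeta\sqrt{\log n}$, which has probability at most $2n^{-2}$. Thus $\Phi_n\le C\sqrt d\,\log^{3/4}n/n$, and Theorem 1 gives the upper bound.

Lemma 2 and fact 2 give $2n\mathfrak r_n^2/\omega\ge cd/n$, which is the lower bound.

For inversion, constant unit features give squared error $n^{-2}\sum_i\mathbb E\|\Gamma_{\tilde y_i}-e_{y_i}\|_2^2\ge c/n$.

For probability vectors $w_i$, take scalar features $\psi_i=1$ if $y_i=1$ and $\psi_i=-1$ otherwise. The first entry of $M-\hat M$ is $n^{-1}\sum_i(1-w_{i,y_i})$. This is the error rate of predictions drawn from the $w_i$. By the insertion argument of Lemma 2 and fact 2, its worst-case expectation is at least $cd/n$.

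*(b)* Fact 1 and the option of always abstaining give $\Phi_n\le C\min\{d\log n/n,n^{-1/2}\}$. Theorem 1 gives the upper bound.

For the lower bound, fix $N\ge d$. Let $X$ be uniform on $d$ groups of $k=\lceil2N/d\rceil$ points. Independently in each group, give label $2$ to no point with probability $1/2$, and to one uniformly chosen point otherwise. Reveal the clean labels of $N$ training examples.

With probability at least $1/4$, the test point is unseen and no label $2$ has been seen in its group. If that group has $j$ unseen points, the posterior probability of label $2$ is
$$\frac1{k+j}\in\Big[\frac d{6N},\frac12\Big].$$
For $\tau=\min\{d/(6N),N^{-1/2}\}$, every learner therefore has $\mathbb E[\operatorname{err}+\tau\operatorname{abs}]\ge\tau/4$. Hence $\Phi_N+\tau N\Phi_N^2\ge\tau/4$, which implies $\Phi_N\ge c\min\{d/N,N^{-1/2}\}$. Apply Theorem 2 with $N=\lceil Cn\log^4n\rceil$. ∎

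## B Related Work

**Learning with Noisy Labels.** Unbiased correction is due to Natarajan et al. (2013) and was extended by van Rooyen & Williamson (2015) and Patrini et al. (2017). Luo et al. (2025) apply inversion to class statistics, and DeDD applies it to distillation. De Juan et al. (2026) use selective classification to estimate the noise matrix. Here the matrix is known, and selective classification characterizes the error that remains.

**Functional Estimation.** The closest precedent for Theorem 1 is boundary estimation. There one locates an uncertain band and applies an unbiased correction inside it (Korostelev & Tsybakov, 1993; Gayraud, 1997; Reiß & Selk, 2017). Our estimator transfers that idea to noisy labels. The transition at $d=\sqrt n$ in Corollary 2(b) parallels the one for sparse Gaussian vectors (Collier et al., 2017; see also Xie & Huang, 2025). These works prove lower bounds separately for each model. To our knowledge, Theorem 2 is the first result showing that this two-part strategy is optimal for arbitrary models.

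**Proof Techniques.** Bounding detectability through overlaps is standard in combinatorial testing (Addario-Berry et al., 2010). Lemma 3 is in the spirit of arguments about spread families (Alweiss et al., 2021), and the repetition in Lemma 4 uses multiplicative weights (Freund & Schapire, 1997). Lemma 6 uses the calibration of Bayesian forecasts (Dawid, 1982). The telescoping in Section A.4 adapts pinning arguments (Montanari, 2008; Raghavendra & Tan, 2012), which Blanc & Valiant (2024) use to compare models of corruption.
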